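# One Measured Gene Identifies Its Upstream Linear Network under Rough and Independent Spatial Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial transcriptomics analysis records only some of the regulators that act in a tissue. We show that spatial variation can reveal the others. We study linear structural equation models with spatially varying coefficients and error variances, feedback loops, and an unknown finite number of unmeasured genes. We assume that the coefficients and the log error variances are rough surfaces of a common smoothness, whose fine-scale fluctuations are nondegenerate, uncorrelated between genes, and of smoothly varying covariance. Independent Matérn priors have this property almost surely. We prove that the covariance surface of the measured genes, on any open patch with a constant graph, then determines the whole directed graph upstream of them, including the number of unmeasured genes and the edges among them. One measured gene suffices. The coefficients are determined up to an explicit group of linear changes of the unmeasured variables, and this group cannot be reduced. Under the Matérn priors with known smoothness and one observation per location, the posterior of the graph is consistent for prior-almost every model. Given also a bound on the number of genes, the network can be estimated at a polynomial rate.

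## 1 Introduction

**Scientific background.** The genes in an expression study are regulated by much that the study does not record, such as proteins, metabolites, and transcripts removed in filtering. We call all of these *unmeasured genes*. Causal discovery often assumes them away, or asks which relationships among the measured genes can be found despite them. To understand a pathway one would also like to know how many unmeasured regulators there are, how they act on one another, and where they enter. A tissue section may carry such information, because the same network operates at many locations with different strengths.

**Motivating example: an unmeasured regulator in renal cell carcinoma.** Back and Choi (2026) introduced SpaDAG, which assigns a causal directed acyclic graph to each triangle of a triangulated tissue and lets every edge vary in its own way. They prove identifiability assuming no unmeasured common causes at any location and error variances that are constant over space, up to a common factor. They name both assumptions as limitations. For instance, their estimated edge from VEGFA to EGLN3 could be due to the HIF protein, which regulates both genes and is not measured. We ask whether such a regulator, and the network behind it, can be recovered from the section itself.

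**Unmeasured causal structure and existing methods.** Variation in causal mechanisms is known to orient edges among measured variables; Ni (2026) gives a review. Ghassami et al. (2018) and Guo et al. (2023) use mechanisms that change independently, with all variables measured. Zhou et al. (2022) use varying coefficients with a constant error covariance, and allow confounding or cycles in three restricted settings. Our parametrization is closest to that of Huang et al. (2019), whose coefficients and log variances follow independent autoregressions. Their identifiability theorem concerns fully measured acyclic graphs with fixed variances.

Results that recover unmeasured structure need several measurements. In linear non-Gaussian models, Adams et al. (2021) give graphical conditions for unique recovery. Dai et al. (2026) characterize the equivalence classes with arbitrary latent variables and cycles. In their setting a set of latent variables with only one child outside it is redundant, so a single measured variable reveals no latent structure. Jin and Syrgkanis (2023) recover an acyclic latent graph from general environments, using at least as many measured as latent variables. Leyes Carreno et al. (2024) allow fewer measurements, and obtain full recovery from a perfect intervention on each latent variable.

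**Our contribution.** We prove that the whole network upstream of the measured genes is identifiable, with no restriction on its graph and without interventions. The model is linear. The main assumption, Condition 1, is that all coefficients and log error variances fluctuate at fine scales, with a common smoothness, a smoothly varying nondegenerate local covariance, and no correlation between genes. Theorem 1 recovers the graph and describes exactly what remains undetermined about the coefficients. The condition holds almost surely once Matérn terms, however small, are added to the surfaces of SpaDAG. For this prior with known smoothness, we prove posterior consistency for prior-almost every model and, given a bound on the number of genes, a polynomial estimation rate.

The proof uses the fact that the local roughness of an observed surface is itself a rough surface, so that it can be measured repeatedly. Measuring roughness by quadratic variation is classical (Istas and Lang, 1997), and the resulting operation is a carré du champ (Bakry et al., 2014). Iterating it parallels nonlinear observability (Hermann and Krener, 1977) and the study of algebras closed under inner products of gradients (Mendes and Radeschi, 2020). The new step is to show that these iterates determine a causal network.

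Section 2 gives the model and the identifiability results, Section 3 the results on inference, and Section 4 the limitations. All proofs are in the Supplementary Material that follows, whose sections and equations are numbered with an S.

## 2 Learning spatially varying networks with unmeasured genes

### 2.1 The model

Let $\Omega\subset\mathbb R^2$ be a bounded domain with a triangulation, whose triangles we take to be open. There are finitely many genes, and those in $O=\{1,\dots,p\}$, $p\ge1$, are measured. Each triangle $K$ carries a directed graph $G_K$, which may have cycles but has no self-loops. We write $\mathrm{pa}(j)$ and $\mathrm{ch}(j)$ for the parents and children of gene $j$. At $s\in K$,

$$X_j=\alpha_j(s)+\sum_{m\in\mathrm{pa}(j)}\beta_{jm}(s)X_m+\epsilon_j,\qquad \epsilon_j\overset{\rm ind}{\sim}N\{0,\sigma_j^2(s)\}.\tag{1}$$

Let $B=(\beta_{jm})$. We assume that $\sigma_j(s)>0$ and that $I-B(s)$ is invertible, and we put $A=(I-B)^{-1}$. The measured genes have the covariance surface

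$$\Sigma_{k\tilde k}(s)=\sum_j\sigma_j^2(s)A_{kj}(s)A_{\tilde kj}(s),\qquad k,\tilde k\in O.\tag{2}$$

A gene with no directed path to $O$ does not affect the data. We therefore keep only the *upstream network*, formed by the measured genes and their ancestors. Its graph is $G$, its number of genes is $N$, and its set of unmeasured genes is $H$. All matrices below refer to this network.

The names and units of the unmeasured genes cannot be learned. There is one further ambiguity, known in causal representation learning as the surrounded-node ambiguity (Varıcı et al., 2023; Jin and Syrgkanis, 2023). Define

$$\mathrm{sur}(m)=\{i:\ \mathrm{ch}(m)\cup\{m\}\subseteq\mathrm{ch}(i)\}.$$

Call an $N\times N$ matrix $C$ *admissible* if its diagonal entries are nonzero, $C_{mi}=0$ for $i\notin\{m\}\cup\mathrm{sur}(m)$, and its measured rows are those of the identity. Let $D_C$ be its diagonal part. Two networks $(G,B,\sigma)$ and $(G',B',\sigma')$ are *equivalent* if, after relabeling the unmeasured genes, $G'=G$ and

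$$I-B'=D_C(I-B)C^{-1},\qquad \sigma_j'=|C_{jj}|\sigma_j\tag{3}$$

for an admissible $C$. This is the change of variables $X'=CX$. Equivalent networks have the same total effects between measured genes, and each gene contributes the same term to (2). If $\mathrm{sur}(m)$ is empty for all $m\in H$, they differ only in names and units.

### 2.2 Identifiability

Let $z_j=\log\sigma_j$. The *mechanism* of gene $j$ is $\theta_j=(z_j,(\beta_{jm})_{m\in\mathrm{pa}(j)})$, and $\theta$ collects all the mechanisms. Fix an integer $r\ge2$, and let $\Delta_h$ be the $r$th-order difference with step $h$ in the first spatial coordinate. Given a smoothness $\nu$, the *bracket* $[f,g]$ of two surfaces is the continuous function, if one exists, such that

$$h^{-2\nu}\int\varphi\,\Delta_hf\,\Delta_hg\,ds\longrightarrow\int\varphi\,[f,g]\,ds\tag{4}$$

for every continuous $\varphi$ with compact support in the triangle. Here $h\to0$ through the powers of $1/2$.

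**Condition 1.** *On each triangle there is $\nu\in(0,r-1]$ such that $\theta$ is locally Hölder of every order below $\nu$ and the brackets between its coordinates exist. The matrix $T(s)$ of these brackets is infinitely differentiable in $s$, positive definite, and block diagonal with one block $T_j(s)$ for each mechanism.*

Neither $\nu$ nor $T$ is assumed known. Parameters of the same gene may be correlated, and the baselines $\alpha_j$ are unrestricted. Adding a smooth function to $\theta$ does not change $T$, so different genes may share arbitrary smooth trends.

Under Condition 1, smooth functions of $(s,\theta(s))$ obey the chain rule (Lemma S1)

$$[f,g]=\langle f,g\rangle,\qquad\text{where }\langle f,g\rangle=(\nabla_\theta f)^\top T\,\nabla_\theta g.\tag{5}$$

The right side is again a smooth function of $(s,\theta(s))$, so the operation can be repeated.

We first consider a single location. A *state* is a triple $(G,\theta,T)$, with $G$ an upstream graph, $I-B$ invertible, and $T$ positive definite and block diagonal. A *word* is an expression built from the symbols $\Sigma_{k\tilde k}$ by linear combinations and the operation $\langle\cdot,\cdot\rangle$. Each word has a value at each state, and two states *match* if all these values agree. A state is *regular* if it satisfies the nondegeneracy conditions (R1)–(R3) of Section S2. For every $G$ and $T$, almost every $\theta$ is regular.

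**Proposition 1.** *Suppose that a regular state matches a state with at most as many genes. Then their networks are equivalent. If both matrices $T$ are diagonal, then $C$ is diagonal.*

For an illustration, let gene 1 be measured and have one unmeasured parent, gene 2. Then $\Sigma_{11}=\sigma_1^2+\beta^2\sigma_2^2$. Suppose that $T$ is diagonal, with entries $\tau_1,\tau_\beta,\tau_2$. Suitable words give all the Taylor coefficients of

$$t\longmapsto\sigma_1^2e^{2\tau_1\sigma_1^2t}+\beta^2\sigma_2^2(1+\tau_\beta\sigma_2^2t)^2e^{2\tau_2\beta^2\sigma_2^2t}.$$

This is the variance of gene 1 under a perturbation of the mechanisms of size $t$. Each gene contributes its own exponential, and the factor in front of it carries information on the position of that gene in the network.

**Theorem 1.** *Consider two models (1) that satisfy Condition 1, possibly with different triangulations and numbers of genes. Suppose that their covariance surfaces agree on a nonempty open set $U$ contained in one triangle of each model.*

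*(i) At every $s\in U$ the two upstream networks are equivalent. In particular, they have the same number of genes and, up to relabeling of the unmeasured genes, the same directed graph.*

*(ii) If $T(s)$ is diagonal in both models, they differ at each $s\in U$ only in the names and units of the unmeasured genes.*

*Conversely, on any triangle, every constant admissible $C$ transforms an upstream model satisfying Condition 1 into another such model with the same distribution of the measured genes.*

The theorem includes $p=1$, and it needs neither faithfulness nor a bound on the number of genes. Parts (i) and (ii) use only that the errors are uncorrelated. There is also a version for means. If the baselines are positive and Condition 1 holds with $z_j=\log\alpha_j$, then the mean surfaces determine $G$ and $B$ in the same sense, for arbitrary mean-zero errors (Section S3).

Positive definiteness and smoothness of $T$ cannot simply be dropped. Without the former, an unmeasured gene with no parents can be split into two copies, each with half of its variance. If $T$ need only be continuous, any model with $p=1$ is reproduced by a single gene with $\sigma_1^2=\Sigma_{11}$.

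### 2.3 Prior specification

We enlarge the SpaDAG prior by Gaussian process terms of the kind used for spatially varying coefficients (Gelfand et al., 2003). Let $\psi_u$ be the piecewise-linear hat function at mesh vertex $u$, and let $\gamma_{jmu}\in\{0,1\}$. As in SpaDAG, $G_K$ contains $m\to j$ when $\gamma_{jmu}=1$ at some vertex of $K$, and the baselines are piecewise linear. Set

$$\beta_{jm}(s)=\sum_u\gamma_{jmu}\psi_u(s)\{b_{jmu}+Z_{jm}(s)\},\qquad \log\sigma_j(s)=c_j+Z_{j0}(s).\tag{6}$$

Here $Z_j=(Z_{j0},(Z_{jm})_m)=\Lambda_j^{1/2}\zeta_j$, with $\Lambda_j$ positive definite. Given all other parameters, the coordinates of all the $\zeta_j$ are independent centered Matérn fields with a fixed common smoothness $\nu\le r-1$.

The number of genes, the indicators, the constants, the matrices $\Lambda_j$, and the Matérn ranges may have any proper prior. If cycles are allowed, we condition on the invertibility of $I-B(s)$ on every triangle, an event assumed to have positive probability.

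**Corollary 1.** *Under this prior, Condition 1 holds with probability one. Hence, among models satisfying Condition 1, the upstream network is identifiable up to equivalence at every point of every triangle.*

## 3 Estimation and posterior inference

Draw a model from the prior of Section 2.3, with $\nu$ known. Independently, draw locations $s_1,s_2,\dots$ as an i.i.d. sample from a density bounded away from zero on $\Omega$. At each location we observe the measured coordinates of one conditionally independent draw from (1). Fix a triangle $K$ and a point $s_0\in K$.

**Theorem 2.** *In this setting, for each bound $\bar N\ge p$ there is an estimator $(\hat G_n,\hat B_n,\hat\sigma_n)$ based on the first $n$ observations with the following property. Almost surely on the event $N\le\bar N$, there is $c>0$ such that, for all large $n$, the graph $\hat G_n$ equals the upstream graph on $K$ up to relabeling of the unmeasured genes, and $(\hat B_n,\hat\sigma_n)$ lies within $n^{-c}$ of a network equivalent to the true one at $s_0$.*

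The estimator computes finitely many iterated quadratic variations of an estimate of $\Sigma$, and it selects a network with the fewest genes that reproduces them. The exponent $c$ may depend on the model. The posterior needs no bound on the number of genes.

**Corollary 2.** *In the same setting, for prior-almost every model, the posterior probability of the true upstream graph on $K$, up to relabeling of the unmeasured genes, tends to one almost surely.*

## 4 Discussion

Under Condition 1, spatially varying noise levels separate the contributions of the genes, and spatially varying coefficients reveal how the genes are connected. Unmeasured regulators and feedback loops can then be recovered together with the measured relationships.

The result depends on the fine-scale form of the model. It does not cover exactly piecewise-linear coefficients or constant variances, so it complements the theorem of Back and Choi (2026). The logarithmic scale also matters, as the version for means shows. Suppose that the only measured gene has no children and that every unmeasured gene is its parent, with coefficient vector $b$. Its mean is $\alpha_1+b^\top(I-B_{HH})^{-1}\alpha_H$. Exchanging $b$ with $\alpha_H$ and transposing $B_{HH}$ preserves this mean and reverses every edge within $H$. If baselines and coefficients were all independent Gaussian fields, the mean could not distinguish the two graphs.

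Theorem 2 is an asymptotic statement. Our proof loses accuracy with each iterated bracket and gives no efficient algorithm, and we do not claim that deep networks can be recovered from a few thousand spots. The optimal rate remains open. We also do not know whether the block-diagonal form of $T$ is necessary.

# Supplementary Material

## S1 Brackets

Put $\eta=\min(1,\nu)/2$.

**Lemma S1.** *Let $\theta$ be locally Hölder of every order below $\nu\le r-1$, and let $f(s)=\Phi(s,\theta(s))$ with $\Phi$ smooth. Then, locally uniformly,*

$$\Delta_hf=(\nabla_\theta\Phi)^\top\Delta_h\theta+O(h^{\nu+\eta}).\tag{S1}$$

*Under Condition 1, (5) holds.*

*Proof.* Choose a noninteger $\gamma<\nu$ with $\gamma+\min(1,\gamma)\ge\nu+\eta$. Let $s_t=s+(t,0)$. Write $\theta(s_t)=P(t)+R(t)$, where $P$ is the Taylor polynomial of degree $\lfloor\gamma\rfloor<r$ and $R(t)=O(|t|^\gamma)$. Then

$$f(s_t)=\Phi(s_t,P(t))+\nabla_\theta\Phi(s,\theta(s))^\top R(t)+O(|t|^{1+\gamma}+|t|^{2\gamma}).$$

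The $r$th difference of the first term is $O(h^r)$, and that of $R$ is $\Delta_h\theta$. This proves (S1).

Insert (S1) in (4) and absorb the continuous gradients into the test function. The terms containing a remainder are $O(h^\eta)$ by the Cauchy–Schwarz inequality, which gives (5). ∎

For fixed $G$ and $T$, a word is a function of $\theta$. Since $\partial A_{ij}/\partial\beta_{lm}=A_{il}A_{mj}$, it is a polynomial in the $\sigma_j^2$ and the entries of $A$ and $T$.

**Lemma S2.** *If two states match, then for all words $f,g$ and all small $t$,*

$$g\{\theta+tT\nabla f(\theta)\}=g\{\theta'+tT'\nabla f(\theta')\},\tag{S2}$$

*where each side is computed with its own graph and matrix $T$.*

*Proof.* Let $E_d(f_1,\dots,f_d)$ be the $d$th derivative of $g$ at $\theta$ applied to the vectors $T\nabla f_1(\theta),\dots,T\nabla f_d(\theta)$. The derivative of $T\nabla f$ in the direction $T\nabla f$ is $\tfrac12T\nabla\langle f,f\rangle$. Hence

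$$E_{d+1}(f,\dots,f)=\langle E_d(f,\dots,f),f\rangle-\tfrac d2E_d(\langle f,f\rangle,f,\dots,f).$$

Each $E_d$ is symmetric and multilinear. By polarization and induction it is given by a word, the same for all states. The two sides of (S2) are analytic in $t$, and their derivatives at zero are the values of $E_d(f,\dots,f)$. ∎

## S2 Proof of Proposition 1

Define

$$a_j=\sum_{k\in O}A_{kj},\qquad y_j=\sigma_j^2a_j^2,\qquad F=\tfrac12\sum_{k,\tilde k\in O}\Sigma_{k\tilde k}=\tfrac12\sum_jy_j.$$

Let $\omega_j$ be the $z_j$-coordinate of $T\nabla F$. Denote the entries of $T_l$ by $T_l^{00}$, $T_l^{m0}$ and $T_l^{mi}$, where $0$ refers to $z_l$ and $m,i$ refer to $\beta_{lm},\beta_{li}$. An entry is zero if it refers to a gene outside $\mathrm{pa}(l)$. Put

$$M_{mi}=\sum_la_l^2\{T_l^{mi}+T_l^{m0}(I-B)_{li}\}.$$

A state is *regular* if the following hold.

- **(R1)** Every $a_j$ is nonzero.
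- **(R2)** The numbers $\omega_1,\dots,\omega_N$ are linearly independent over $\mathbb Q$.
- **(R3)** The submatrix $M_{HH}$ is nonsingular, or $H$ is empty.

**Lemma S3.** *For each $G$ and $T$, each of the functions $a_j$, $\det M_{HH}$, and $\mu^\top\omega$ with $\mu\in\mathbb Z^N\setminus\{0\}$ vanishes only on a Lebesgue-null set of $\theta$.*

*Proof.* These functions are rational in $(\sigma^2,B)$, so it suffices to show that none is identically zero.

Let $d(m)$ be the length of a shortest directed path from $m$ to $O$. For each $m\in H$, choose one child $l$ with $d(l)=d(m)-1$ and set $\beta_{lm}=\varepsilon>0$. Set all other coefficients to zero. Then $a_m=\varepsilon^{d(m)}\ne0$.

With this $B$, multiply row and column $m$ of $M_{HH}$ by $\varepsilon^{1-d(m)}$. Its $(m,i)$ entry becomes

$$\sum_l\varepsilon^{d(l)+1-d(m)}\,\varepsilon^{d(l)+1-d(i)}\{T_l^{mi}+T_l^{m0}(I-B)_{li}\}.$$

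Every parent $m$ of $l$ has $d(m)\le d(l)+1$. A nonzero term containing $T_l^{m0}$ has either $i=l$, or $\beta_{li}=\varepsilon$ and $d(i)=d(l)+1$. In both cases it is $O(\varepsilon)$. As $\varepsilon\to0$, the matrix therefore tends to the sum over $l$ of the principal submatrices of $T_l$ on $\{m\in\mathrm{pa}(l):d(m)=d(l)+1\}$, padded with zeros. These index sets cover $H$, so the limit is positive definite.

Finally, $\mu^\top\omega$ is the derivative of $F$ in a constant direction $\xi$ whose $z_j$-coordinate is $\mu_jT_j^{00}$. Thus

$$\mu^\top\omega=\sum_j\sigma_j^2a_j(\mu_jT_j^{00}a_j+\partial_\xi a_j).$$

If this vanishes identically, then $\partial_\xi a_j=-\mu_jT_j^{00}a_j$ for every $j$. Along a line in direction $\xi$ through a point with $a_j\ne0$, the rational function $a_j$ is then an exponential. This forces $\mu_j=0$. ∎

We now prove the proposition. The first state is regular, primes refer to the second, and $N'\le N$. We use the fact that exponentials with distinct real exponents are linearly independent over the rational functions.

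**Step 1: matching the genes.** Along the line $\theta+tT\nabla F(\theta)$,

$$2F=\sum_je^{2\omega_jt}\sigma_j^2a_j(t)^2,$$

where $a_j(t)$ is rational and $a_j(0)=a_j\ne0$. The $N$ exponents are distinct. By (S2), each of them occurs in the second state. Hence $N'=N$, and we can relabel the second state so that

$$\omega_j'=\omega_j,\qquad y_j'=y_j>0.\tag{S3}$$

In particular $a_j'\ne0$. This relabeling could move measured genes, so let $k^*$ be the new label of measured gene $k$ in the second state.

**Step 2: changing the noise levels.** Any word is a finite sum $\sum_\mu e^{2\mu^\top z}g_\mu(B)$ over nonnegative integer vectors $\mu$, with each $g_\mu$ rational. Along the line of Step 1, the term indexed by $\mu$ has exponent $2\mu^\top\omega$ in both states. These exponents are distinct by (R2). Thus (S2) holds term by term, and at $t=0$ each term has the same value in both states.

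Adding the same vector $\delta$ to $z$ and $z'$ multiplies that value by $e^{2\mu^\top\delta}$. The shifted states therefore match for every $\delta\in\mathbb R^N$.

**Step 3: a family of common perturbations.** Define the column vectors $v_m=(A_{mj}/a_j)_{j=1}^N$. They form a basis of $\mathbb R^N$, and $(I-B)A=I$ gives

$$e_l=a_l\Big(v_l-\sum_{m\in\mathrm{pa}(l)}\beta_{lm}v_m\Big),\tag{S4}$$

where $e_l$ is the $l$th unit vector. We have $\partial F/\partial z_l=y_l$ and $\partial F/\partial\beta_{lm}=a_lv_m^\top y$.

Let $J_l$ have the columns $e_l$ and $a_lv_m$, $m\in\mathrm{pa}(l)$. Moving from the shifted state by $tT\nabla F$ changes $\theta_l$ by $T_lJ_l^\top\lambda$, where $\lambda_j=te^{2\delta_j}y_j$. By (S3), $\lambda$ is the same in both states. The coordinates of this change are

$$\dot z_l(\lambda)=(T_l^{00}e_l+u_l)^\top\lambda,\qquad \dot\beta_{lm}(\lambda)=T_l^{m0}\lambda_l+a_l\sum_iT_l^{mi}v_i^\top\lambda,\tag{S5}$$

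with $u_l=a_l\sum_mT_l^{m0}v_m$. Put $A(\lambda)=\{I-B-\dot B(\lambda)\}^{-1}$ and $v_k(\lambda)=(A_{kj}(\lambda)/a_j)_j$, keeping $a_j$ at its original value.

For small $\delta$, the exponents of the shifted states remain close to the distinct numbers $\omega_j$. The argument of Step 1 therefore pairs them by the same labels, so $\dot z_j(\lambda)=\dot z_j'(\lambda)$. Apply (S2) to the shifted states with $f=F$ and $g=\Sigma_{k\tilde k}$. Comparing the coefficients of the $j$th exponential and dividing by $e^{2\delta_j}y_j$ gives

$$v_k(\lambda)_j\,v_{\tilde k}(\lambda)_j=v'_{k^*}(\lambda)_j\,v'_{\tilde k^*}(\lambda)_j.\tag{S6}$$

As $t$ and $\delta$ vary, $\lambda$ fills an open cone. These are therefore identities of rational functions of $\lambda$.

The vector $w(\lambda)=\sum_{k\in O}v_k(\lambda)$ has all entries equal to one at $\lambda=0$, and so does its counterpart $w'(\lambda)$. Summing (S6) over $k$ and $\tilde k$ gives $w=w'$ near zero. Summing over $\tilde k$ alone then gives the first of the identities

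$$v_k(\lambda)=v'_{k^*}(\lambda)\quad(k\in O),\qquad \dot z_l(\lambda)=\dot z'_l(\lambda)\quad(1\le l\le N).\tag{S7}$$

**Step 4: isolating each mechanism.** Define the matrix $S_l$ by $S_l\lambda=a_l\sum_m\dot\beta_{lm}(\lambda)v_m$. By (S5),

$$S_l=u_le_l^\top+a_l^2\sum_{m,i}T_l^{mi}v_mv_i^\top.\tag{S8}$$

We show that $Q_l=S_l-S_l'$ is zero. The second identity in (S7) says that $u_l-u_l'$ is a multiple of $e_l$. Hence $Q_l$ is symmetric.

The resolvent identity $A(\lambda)=A+A(\lambda)\dot B(\lambda)A$ reads

$$v_k(\lambda)=v_k+\sum_lv_k(\lambda)_l\,S_l\lambda.\tag{S9}$$

With $S=\sum_lS_l$, it gives $w(\lambda)=w(0)+S\lambda+O(\|\lambda\|^2)$. Subtracting the primed version of (S9) and using (S7), we obtain $\sum_lv_k(\lambda)_lQ_l\lambda=0$. The terms of first order, and the terms of second order summed over $k$, give

$$\sum_l(v_k)_lQ_l=0\quad(k\in O),\qquad\sum_l(S\lambda)_lQ_l\lambda=0.\tag{S10}$$

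Consider the trilinear form $\chi(x_1,x_2,x_3)=\sum_l(Sx_1)_l\,x_2^\top Q_lx_3$. It is symmetric in its last two arguments and, by (S10), antisymmetric in its first two. As in the uniqueness proof for the Levi-Civita connection, such a form vanishes: a cyclic shift of the arguments changes its sign, and three shifts restore it.

The linear map $x\mapsto\sum_lx_lQ_l$ thus vanishes on the range of $S$ and on the $v_k$ with $k\in O$. By (S4) and (S5),

$$S\lambda=\sum_{m,i}M_{mi}(v_i^\top\lambda)\,v_m.$$

By (R3), the coefficients of the $v_m$ with $m\in H$ take all possible values. So the range of $S$ and the $v_k$ together span $\mathbb R^N$, and $S_l=S_l'$ for every $l$.

**Step 5: reading off the graph.** This step adapts the use of parent subspaces by Jin and Syrgkanis (2023). By (S4), $J_l$ has full column rank. Hence $\lambda\mapsto T_lJ_l^\top\lambda$ is onto, and

$$P_l:=\operatorname{range}S_l=\operatorname{span}\{v_m:m\in\mathrm{pa}(l)\},\qquad P_l+\mathbb Re_l=P_l\oplus\mathbb Rv_l.$$

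The same formulas hold in the second state, and by Step 4 the subspaces are the same.

Write $v_m'=\sum_iC_{mi}v_i$. The vector $v_m'$ lies in $P_m+\mathbb Re_m$ but not in $P_m$. So $C_{mm}\ne0$, and row $m$ of $C$ is supported on $\{m\}\cup\mathrm{pa}(m)$.

If $l\in\mathrm{ch}'(m)$, then $v_m'\in P_l$, so this row is also supported on $\mathrm{pa}(l)$. Since $C_{mm}\ne0$, we get $l\in\mathrm{ch}(m)$. Exchanging the two bases gives the reverse inclusion. Thus $G'=G$, and row $m$ of $C$ is supported on $\{m\}\cup\mathrm{sur}(m)$.

By (S7) at $\lambda=0$, row $k^*$ of $C$ is $e_k^\top$. Its diagonal entry is nonzero, so $k^*=k$, and $C$ is admissible.

Comparing the two versions of (S4) modulo $P_l$ gives $C_{ll}=a_l/a_l'$. The definition of $C$ now reads $A'=CAD_C^{-1}$, and (S3) gives $\sigma_l'=|C_{ll}|\sigma_l$. This is (3).

Suppose finally that $T$ and $T'$ are diagonal, and let $C_l$ be the principal submatrix of $C$ on $\mathrm{pa}(l)$. By (S8), $S_l=S_l'$ says that $D=C_l^\top D'C_l$ for positive diagonal matrices $D$ and $D'$. A gene in $\mathrm{sur}(m)$ has more children than $m$, so $C_l$ is triangular when the genes are sorted by their number of children. Then $C_l^\top=DC_l^{-1}D'^{-1}$ is both upper and lower triangular, and hence diagonal. Every unmeasured $m$ has a child $l$, and row $m$ of $C$ is supported on $\mathrm{pa}(l)$. Therefore $C$ is diagonal. ∎

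## S3 Proof of Theorem 1

**The states match.** Row 1 of $A$ is nonzero and $\partial\Sigma_{11}/\partial z_j=2\sigma_j^2A_{1j}^2$. By (5), $[\Sigma_{11},\Sigma_{11}]>0$ in each model. Only one exponent can give a positive finite limit in (4), so $\nu=\nu'$. By (5) and induction, every word defines the same surface on $U$ in both models. The states thus match at every $s\in U$. By symmetry we may assume that $N'\le N$.

**Regular states are dense.** Let $\Phi(s,\theta)$ be one of the countably many functions of Lemma S3, formed with $T(s)$ from the first model. Suppose that $\Phi(s,\theta(s))=0$ on an open set. Its bracket with itself is zero there, so (5) gives $\nabla_\theta\Phi(s,\theta(s))=0$. Repeating the argument shows that all derivatives of $\Phi(s,\cdot)$ vanish at $\theta(s)$. Since $\Phi(s,\cdot)$ is analytic, this contradicts Lemma S3.

Each of these zero sets is therefore closed and nowhere dense. By Baire's theorem the first state is regular on a dense subset of $U$, where Proposition 1 applies.

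**Passing to all locations.** Approach any $s\in U$ by regular points. Along a subsequence, the relabeling and the signs of the $C_{jj}$ are constant. The numbers $|C_{jj}|=\sigma_j'/\sigma_j$ have positive limits, and $C=A'D_C(I-B)$ converges. The limit is admissible and satisfies (3) at $s$. It is diagonal in case (ii). This proves (i) and (ii).

**The converse.** The relation $i\in\mathrm{sur}(m)$ is a strict partial order. An admissible $C$ is therefore invertible, and $C^{-1}$ is admissible with diagonal entries $1/C_{jj}$.

Define $B'$ and $\sigma'$ by (3), and let $\alpha'=D_C\alpha$. We have $\mathrm{sur}(l)\subseteq\mathrm{pa}(l)$, and $\mathrm{sur}(m)\subseteq\mathrm{pa}(l)$ whenever $m\in\mathrm{pa}(l)$. It follows that row $l$ of $B'$ is supported on $\mathrm{pa}(l)$, and that $\theta_l'$ is an invertible affine function of $\theta_l$. Condition 1 is thus preserved. The vector $X'=CX$ solves the new equations with errors $D_C\epsilon$, and its measured coordinates are those of $X$. ∎

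**The version for means.** Let $z_j=\log\alpha_j$, and build the words from the means $\sum_j\alpha_jA_{kj}$, $k\in O$. Take $y_j=\alpha_ja_j$ and $F=\sum_jy_j$. The formulas $\partial F/\partial z_l=y_l$ and $\partial F/\partial\beta_{lm}=a_lv_m^\top y$ still hold, and the factor 2 disappears from all exponents.

In Lemma S3, $\mu^\top\omega=\sum_j\alpha_j(\mu_jT_j^{00}a_j+\partial_\xi a_j)$, with the same conclusion. In (S3), $y_j'=y_j\ne0$. In Step 3, comparing coefficients gives (S7) directly. The rest of the proof of (i) and (ii) is unchanged, with $\alpha_j'=C_{jj}\alpha_j$ in place of the relation between the variances.

## S4 Proof of Corollary 1

Fix all parameters other than the fields $\zeta$. Conditioning on an event of positive probability preserves null sets, so we may work with the unconditioned fields. Matérn fields are almost surely locally Hölder of every order below $\nu$ (van der Vaart and van Zanten, 2011).

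For $h=2^{-i}$, let $\rho=2^{-\lfloor i/4\rfloor}$. Let $V_h(f,g)(s)$ be the average of $h^{-2\nu}\Delta_hf\,\Delta_hg$ over the dyadic square of side $\rho$ that contains $s$.

**Lemma S4.** *There are constants $\tau_a>0$, one for each scalar field $\zeta_a$, such that almost surely, for all smooth functions $f,g$ of $(s,\zeta(s))$ and locally uniformly in $s$,*

$$V_h(f,g)=\sum_a\tau_a\,\partial_{\zeta_a}f\,\partial_{\zeta_a}g+O(h^{\eta/4}).\tag{S11}$$

*Proof.* The field $\zeta_a$ has spectral density $c_a(\kappa_a^2+\|\xi\|^2)^{-\nu-1}$. The field $h^{-\nu}\Delta_h\zeta_a$ therefore has spectral density

$$\phi_h(\xi)=c_ah^{-2\nu}\,|2\sin(h\xi_1/2)|^{2r}(\kappa_a^2+\|\xi\|^2)^{-\nu-1}.$$

After a change of variables, its variance is

$$c_a\int|2\sin(\xi_1/2)|^{2r}(h^2\kappa_a^2+\|\xi\|^2)^{-\nu-1}d\xi.$$

Let $\tau_a$ be the value of this expression at $h=0$. The last factor differs from its value at $h=0$ by $O(h\|\xi\|^{-2\nu-3})$. Since $r\ge\nu+1$, we get $0<\tau_a<\infty$, and the variance is $\tau_a+O(h)$.

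The inequality $r\ge\nu+1$ also gives $\sup\phi_h=O(h^2)$, so $\int\phi_h^2=O(h^2)$. By the Gaussian fourth-moment formula and Plancherel's theorem, $V_h(\zeta_a,\zeta_b)$ has variance $O(h^2\rho^{-2})$ on each square.

A bounded set meets $O(\rho^{-2})$ squares. By Chebyshev's inequality, the probability that one of these averages is farther than $\rho$ from its mean is $O(h^2\rho^{-6})=O(h^{1/2})$. This is summable over the dyadic steps. Almost surely, then,

$$V_h(\zeta_a,\zeta_b)=\tau_a\mathbf 1\{a=b\}+O(\rho)$$

uniformly on bounded sets.

Now apply (S1) with $\zeta$ in place of $\theta$. The derivatives of $f$ and $g$ vary by $O(\rho^\eta)$ within a square. The Cauchy–Schwarz inequality bounds the total error by $O(\rho^\eta+h^\eta)$, which proves (S11). ∎

On a triangle, (6) has the form $\theta_j(s)=\bar\theta_j(s)+L_j(s)\zeta_j(s)$ with $\bar\theta_j$ and $L_j$ smooth. For an edge of $G_K$, the weight $\sum_u\gamma_{jmu}\psi_u$ is positive on the open triangle. Hence $L_j$ has full row rank.

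Approximating $\varphi$ by functions constant on the dyadic squares turns (S11) into (4). The resulting $T$ is block diagonal, with the smooth positive definite blocks $L_j\operatorname{diag}(\tau_a)L_j^\top$. Condition 1 holds, and Theorem 1 applies. ∎

## S5 Proofs of Theorem 2 and Corollary 2

Given the other parameters and before any conditioning, $\theta(s_0)$ has a density and $T(s_0)$ is fixed. By Lemma S3 the true state at $s_0$ is almost surely regular. Fix a model for which this and Lemma S4 hold.

**Estimating the words.** Near $s_0$, the first and second moments of the measured genes are Hölder of order $\eta$. Estimate them by averages over squares of side $n^{-1/4}$. Almost surely, for large $n$, each square near $s_0$ contains at least a constant times $n^{1/2}$ locations.

The summands are uniformly subexponential. Bernstein's inequality and the Borel–Cantelli lemma give a uniform stochastic error $O(n^{-1/4}\log n)$, and the bias is $O(n^{-\eta/4})$. Thus $\Sigma$ is estimated uniformly near $s_0$ with error $O(n^{-\eta/4})$.

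Suppose that the surfaces of two words $f,g$ are estimated with uniform error $O(\delta_n)$. By (S11), on a smaller neighborhood,

$$V_h(\hat f,\hat g)=\langle f,g\rangle+O(\delta_nh^{-2\nu}+h^{\eta/4}).$$

A dyadic $h$ of order $\delta_n^{1/(4\nu)}$ gives the error $O(\delta_n^{\eta/(16\nu)})$. By induction, each word is estimated at $s_0$ at a polynomial rate whose exponent depends only on the word and on $\nu$.

**Finitely many words suffice.** Represent a state by $x=(\sigma,1/\sigma,B,A,T,T^{-1})$. For a fixed graph, the states form a closed semialgebraic set, on which each word is a polynomial in $x$.

For a pair of graphs, consider the differences between the values of a word at $x$ and at $x'$. By Hilbert's basis theorem, finitely many of these polynomials generate the same ideal as all of them. There are finitely many graphs with at most $\bar N$ genes. Hence there is a finite vector $\Psi$ of words such that two states with at most $\bar N$ genes match whenever their values of $\Psi$ agree.

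Let $x_0$ be the true state. The previous step gives an estimator $\hat\Psi_n=\Psi(x_0)+O(n^{-2c_1})$ for a known $c_1>0$.

**The estimator.** Among the states with at most $\bar N$ genes such that

$$\|x\|\le\log n,\qquad\|\Psi(x)-\hat\Psi_n\|\le n^{-c_1},$$

choose a state $\hat x_n$ with the fewest genes. If there is none, return a fixed state. The choice can be made measurable because the constraints are semialgebraic. If $N\le\bar N$, then $x_0$ satisfies the constraints for all large $n$, so $\hat x_n$ has at most $N$ genes.

We use the following form of the Łojasiewicz inequality (Bochnak et al., 1998, Proposition 2.6.2 and Theorem 2.6.6). Let $f$ and $g$ be continuous semialgebraic functions on a closed semialgebraic set, with $g=0$ wherever $f=0$. Then there are positive constants $L,m_1,m_2$ such that

$$|g(x)|^{m_1}\le L(1+\|x\|)^{m_2}|f(x)|.$$

For each graph with at most $N$ genes, take $f(x)=\|\Psi(x)-\Psi(x_0)\|$. Let $g$ be the distance to the zero set of $f$, or $g=1$ if that set is empty. Since $f(\hat x_n)\le2n^{-c_1}$ and $\|\hat x_n\|\le\log n$, we get $g(\hat x_n)\le n^{-c}$ for some $c>0$ and all large $n$.

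The zero set for the selected graph is therefore nonempty, and $\hat x_n$ lies within $n^{-c}$ of one of its points. That point matches $x_0$ and has at most $N$ genes. By Proposition 1, its network is equivalent to the true one. This proves Theorem 2. ∎

**Proof of Corollary 2.** We follow the argument of Doob (1949). Let $\Gamma$ be the class of the true upstream graph under relabeling of the unmeasured genes. It takes countably many values. In Theorem 2, let first $n$ and then $\bar N$ tend to infinity. This expresses $\Gamma$, almost surely, as a measurable function of the infinite data sequence. By Lévy's zero–one law, the posterior probability of each class $\Gamma_0$ converges almost surely to $\mathbf 1\{\Gamma=\Gamma_0\}$. Fubini's theorem gives the statement for prior-almost every model. ∎
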